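# Lower Bounds for Integer Mean-Risk Optimization in Terms of the Risk-Weighting Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean-risk optimization with general integer variables, a budget $b$, unit prices and uncorrelated assets. The standard deviation is weighted by a fixed convex, differentiable, non-decreasing and semialgebraic function $h$. The problem is solvable in polynomial time if $h(t)=h(0)+\Omega t^2$, and we show that it is NP-hard for every other such $h$. If all variances are equal, more functions become tractable. For $h(t)=t^p$ with rational $p$, the problem is then polynomial when $1<p\le2$. When $p=1$ or $p>2$ it is NP-hard, and under the Strong Exponential Time Hypothesis the best exponent of $b$ in the running time is $1$. Under the same hypothesis, and still for equal variances, we determine the best exponent whenever $h'(t)/t$ is non-increasing. Every rational number in $[0,1]$ occurs.

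## 1 Introduction

A mean-risk knapsack problem asks for a portfolio $y$ solving

$$
\begin{array}{ll}\max & r^\top y-h\big(\sqrt{y^\top My}\big)\\ \text{s.t.} & a^\top y\le b,\quad y\ge0,\quad y_i\in\mathbb Z\ \ (i\in I).\end{array}\tag{1}
$$

Here $r$ contains the expected returns, $M$ is the covariance matrix, $a$ contains the prices and $b$ is the budget. Buchheim, De Santis, Rinaldi and Trieu [6] gave an exact branch-and-bound algorithm that accepts any convex, differentiable and non-decreasing risk-weighting function $h$. They tested $h(t)=\Omega t$, $h(t)=t^2$ and

$$
h_{\exp}(t)=\begin{cases}0,&t\le\gamma,\\ \exp(t-\gamma)-(t-\gamma+1),&t>\gamma.\end{cases}
$$

In their experiments, large budgets cause little trouble for the quadratic function, but can slow the method considerably for the other two.

We ask how far any exact algorithm can reduce this dependence on $b$, and how the answer varies with $h$. Problem (1) has two sources of hardness that are unrelated to this question. General prices yield the knapsack problem, and general covariance matrices yield the closest vector problem [16]. Removing both leaves

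$$
\begin{array}{ll}\max & f(y)=r^\top y-h\big(\sqrt{y^\top My}\big)\\ \text{s.t.} & \mathbf 1^\top y\le b,\quad y\in\mathbb Z^n_+,\end{array}\tag{2}
$$

with $M$ diagonal and positive definite. We call this problem $\mathrm U(h)$. Its special case with equal variances, $M=\sigma^2\mathrm{Id}$, is called $\mathrm E(h)$.

For $h(t)=\Omega t^2$, Problem (2) is separable and hence polynomially solvable [10]. For $h(t)=\Omega t$ and *binary* variables, it is polynomially solvable by parametric optimization [9]; see also [3]. Sahraei and Gastpar [14] use a related one-parameter search for certain shortest vector problems. On the negative side, Lagarias [13] proved that simultaneous Diophantine approximation in the maximum norm is NP-hard; see also [7]. The closest result we know is by Ari and Hildebrand [2], who show that it is NP-hard to maximize a linear function over the integer points of a Euclidean ball centered at the origin. This corresponds to a hard bound on the risk in place of a penalty $h$.

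### 1.1 Our contribution

For every semialgebraic risk-weighting function, we decide whether $\mathrm U(h)$ and $\mathrm E(h)$ are polynomial or NP-hard. Let $L$ denote the input length. Call $h$ *subquadratic* if $h'(t)/t$ is non-increasing. To such a function we attach a *flatness order* $m\in[0,\infty]$, which measures how closely it can resemble a linear function on short intervals.

- If $h$ is subquadratic, $\mathrm E(h)$ can be solved in time $b^{m/(m+2)}\operatorname{poly}(L)$. For $m>0$ it is NP-hard, and the exponent is optimal under the Strong Exponential Time Hypothesis (SETH).
- If $h$ is not subquadratic, $\mathrm E(h)$ is NP-hard, and SETH excludes every exponent below $1$. This also holds for $h_{\exp}$ with rational $\gamma$. The bound is attained for $h(t)=\Omega t^p$ with $p>2$.
- For $h(t)=\Omega t$, SETH excludes exponents below $1$ even for deciding whether the origin is optimal.
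- $\mathrm U(h)$ is NP-hard unless $h(t)=h(0)+\Omega t^2$.

The lower bounds apply to every exact algorithm for (1). The algorithms serve to show that the bounds are tight for $\mathrm E(h)$.

### 1.2 Organization of the paper

Section 2 contains the lower bounds for equal variances. Section 3 gives the algorithms and the resulting classification. Section 4 treats unequal variances, and Section 5 concludes. The proofs of Lemmas 2–5 are in the Appendix.

## 2 Lower bounds for assets with equal variances

Throughout, $h:\mathbb R_+\to\mathbb R$ is fixed, convex, differentiable, non-decreasing and non-constant. An instance consists of rational $r\ge0$ and $M$ and an integer $b\ge1$. Solving it means finding an optimal $y$. SETH [12] states that for every $\epsilon>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\epsilon)\nu})$.

Except in Proposition 2, we assume that $h$ is *semialgebraic*: its graph is a finite union of sets defined by polynomial equations and inequalities with rational coefficients. We use the following standard facts [4, 5].

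- Sets defined from $h$ by first-order formulas are semialgebraic.
- A semialgebraic function of one variable is analytic outside a finite set.
- If such a function is positive for small $\eta>0$, it is asymptotic to $c\eta^e$ as $\eta\to0$, with $c>0$ and $e$ rational.

By the first fact, values of $h$ and its derivatives can be approximated in polynomial time, and objective values can be compared exactly.

Put $g(q)=h(\sqrt q)$, so that $h$ is subquadratic exactly when $g$ is concave. In this case $h'>0$ on $(0,\infty)$, since a zero of $h'$ would force $h$ to be constant. For subquadratic $h$ we define

$$
\rho(t)=\frac{t\,h''(t)}{h'(t)},\qquad \omega(\eta)=\inf_{t>0}\Big(1-\frac{h'((1-\eta)t)}{h'(t)}\Big)\quad(0<\eta<1),
$$

where $\rho$ is defined outside a finite set. The function $\omega$ is semialgebraic and non-decreasing, and $0\le\omega(\eta)\le\eta$. If it vanishes near $0$, we set $m=\infty$. Otherwise $\omega(\eta)=\Theta(\eta^{m+1})$ for a rational $m\ge0$. We call $m$ the *flatness order* of $h$ and put

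$$
\beta=\frac m{m+2}\qquad(\beta=1\text{ if }m=\infty).
$$

**Lemma 1.** *Let $h$ be subquadratic.*

*(a) For all $t>0$, we have $h'(1)\min\{t,1\}\le h'(t)\le h'(1)\max\{t,1\}$.*

*(b) If $m<\infty$, there is $c\in(0,1]$ such that $h'(t')-h'(t)\ge c\,h'(t')(1-t/t')^{m+1}$ for all $0<t<t'$.*

*(c) For every rational $\mu\in(0,m]$ there is a constant $C$ such that, given an integer $J\ge2$, one can compute in time $\operatorname{poly}(\log J)$ a rational $t>0$ with*

$$h'(t)-h'((1-1/J)t)<C\,h'(t)J^{-\mu-1}.$$

*(d) We have $m=0$ if and only if $\inf\rho>0$.*

*Proof.* Part (a) follows from the monotonicity of $h'(t)$ and $h'(t)/t$. Part (b) restates $\omega(\eta)\ge c\eta^{m+1}$.

For (c), choose an integer $C$ with $\omega(1/J)<CJ^{-\mu-1}$ for all $J$. The admissible $t$ form a non-empty open set, defined by a fixed formula in $t$ and $J$. Its boundary points are roots of polynomials of bounded degree whose coefficients have $O(\log J)$ bits. Root isolation yields a rational point of the set.

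For (d), note that

$$
\log\frac{h'(t)}{h'((1-\eta)t)}=\int_{(1-\eta)t}^t\rho(s)\,\frac{ds}s.\tag{3}
$$

Thus $\rho\ge\rho_0>0$ gives $\omega(\eta)\ge1-(1-\eta)^{\rho_0}$, so $m=0$. Conversely, if $m=0$, letting $t\to t'$ in (b) gives $\rho\ge c$. ∎

Some of our reductions are described with irrational data. These data can be approximated in polynomial time, and each reduction leaves a gap of at least $2^{-\mathrm{poly}}$ in the objective value. Rounding the data to polynomially many bits therefore preserves the reduction.

### 2.1 Optimality of the origin under integrality constraints

Let $\langle x\rangle$ be the distance from $x$ to the nearest integer. We first encode satisfiability in a function of one integer variable. Representing truth assignments by residues is a classical idea [15], and congruences also underlie [13]. Here we need an exact representation by squared rounding errors, with a period barely larger than the number of assignments.

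**Lemma 2.** *Fix $k$. From a $k$-CNF formula on $\nu$ variables one can compute, in polynomial time, an integer $N\le2^{\nu+o(\nu)}$, divisors $Q_1,\dots,Q_\ell\ge2$ of $N$ with $\ell\ge4$, and rationals $\theta_i\in[0,1)$ and $\Psi_0\in[0,\ell/4]$ with the following property. The minimum over $z\in\mathbb Z$ of*

$$\Psi(z)=\sum_{i=1}^\ell\langle z/Q_i+\theta_i\rangle^2$$

*equals $\Psi_0$ if the formula is satisfiable, and is at least $\Psi_0+4/\ell$ otherwise.*

We now turn $\Psi$ into a portfolio problem. Let $K=16\ell^5$ and $n=\ell+2K$. Take any integer $J\ge n^2$ and put $S=2NJ$. Let $v\in\mathbb Q^n$ consist of

- the $\ell$ entries $1/Q_i+\theta_i/S$,
- $K$ entries equal to $1$,
- $K$ entries equal to $1/S$.

A profitable portfolio will have to lie close to a multiple $sv$. The second group of entries forces $s$ to be almost an integer, and the third forces $s/S$ to be almost $1$. The first group then evaluates $\Psi$. Set

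$$
\tau=\Psi_0+\frac2\ell,\qquad B=S\|v\|,\qquad b=\Big\lfloor\frac54S\,\mathbf 1^\top v\Big\rfloor,\qquad \bar r=\sqrt{1+\frac\tau{B^2}}\;\frac v{\|v\|},
$$

and let $\phi(y)=\bar r^\top y-\|y\|$. All entries of $v$ lie in $(0,1]$, so

$$
B^2\le4nN^2J^2,\qquad b\le3nNJ.\tag{4}
$$

**Lemma 3.** *Consider the points $y\in\mathbb Z^n_+$ with $\mathbf 1^\top y\le b$.*

*(a) If the formula is unsatisfiable, then $\phi(y)<0$ for each of them other than $0$.*

*(b) If it is satisfiable, then one of them satisfies $(1-1/J)B\le\|y\|\le B$ and $\phi(y)\ge1/(3\ell B)$.*

For the continuous relaxation of (1), optimality of the origin can be tested by a convex quadratic program [6, Section 2.1]. The next result shows that this test has no efficient integer counterpart unless P = NP.

**Corollary 1.** *Let $h(t)=\Omega t$ with rational $\Omega>0$. Deciding whether the origin is optimal for $\mathrm E(h)$ is coNP-hard. Under SETH it cannot be done in time $b^{1-\epsilon}\operatorname{poly}(L)$ for any $\epsilon>0$, and no algorithm with this running time guarantees a positive fraction of the optimal value.*

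*Proof.* Take $J=n^2$ and $\sigma=1$, and obtain $r$ by rounding $\Omega\bar r$ downwards with sufficient precision. By Lemma 3, the optimal value is positive if the formula is satisfiable and zero otherwise. By (4), $b\le2^{\nu+o(\nu)}$ for each fixed $k$. ∎

### 2.2 Subquadratic functions with positive flatness order

Lemma 3 confines the norm of its profitable portfolio to an interval of relative length $1/J$. It is therefore enough for $h$ to be nearly linear on one such interval.

**Proposition 1.** *Let $h$ be subquadratic with $m>0$. Then $\mathrm E(h)$ is NP-hard. Under SETH it cannot be solved in time $b^{\beta'}\operatorname{poly}(L)$ for any $\beta'<\beta$.*

*Proof.* We may assume $\beta'\ge0$. Choose a rational $\mu\in(0,m]$ with $\beta'<\mu/(\mu+2)$, and let $C$ be as in Lemma 1(c). Given a $k$-CNF formula, let $J$ be the least power of two with

$$J\ge n^2,\qquad J^\mu\ge24\,C\ell nN^2.$$

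Compute $t$ by Lemma 1(c), and put $\Omega=h'(t)$, $\sigma=t/B$ and $r=\Omega\sigma\bar r$. Define

$$A=\Omega t-h(t),\qquad E(u)=h(u)-h(t)-\Omega(u-t).$$

Then $E\ge0$ by convexity, and

$$f(y)=A+\Omega\sigma\,\phi(y)-E(\sigma\|y\|).$$

If the formula is unsatisfiable, Lemma 3(a) gives $f(y)\le A$ for all feasible $y$.

Otherwise take $y$ from Lemma 3(b). Then $u=\sigma\|y\|$ lies in $[(1-1/J)t,t]$. By (4) and the choice of $J$,

$$E(u)=\int_u^t\big(h'(t)-h'(s)\big)\,ds\le C\,\Omega t\,J^{-\mu-2}\le\frac{\Omega t}{6\ell B^2}.$$

Since $\Omega\sigma\phi(y)\ge\Omega t/(3\ell B^2)$, we get $f(y)\ge A+\Omega t/(6\ell B^2)$. By Lemma 1(a), this gap is at least $2^{-\operatorname{poly}(\nu)}$.

The reduction takes polynomial time, so $k=3$ gives NP-hardness. Moreover, (4) gives $b\le N^{1+2/\mu}\operatorname{poly}(\nu)$. An algorithm with running time $b^{\beta'}\operatorname{poly}(L)$ would thus solve $k$-SAT in time $2^{(\beta'(1+2/\mu)+o(1))\nu}$. The number $\beta'(1+2/\mu)$ is less than $1$ and independent of $k$, which contradicts SETH. ∎

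### 2.3 Functions that are not subquadratic

Where $g$ is strictly convex, the penalty can single out one value of $\|y\|^2$. This gives a penalty counterpart of the hardness result in [2]. We use the following theorem of Abboud, Bringmann, Hermelin and Shabtay [1]: under SETH, for every $\epsilon>0$ there is $\delta>0$ such that Subset Sum with $\nu$ items and target $T$ cannot be solved in time $O(T^{1-\epsilon}2^{\delta\nu})$.

**Proposition 2.** *Let $h$ be a risk-weighting function, not necessarily semialgebraic. Suppose that $g$ is twice continuously differentiable near a rational $q_0>0$, that $g''(q_0)>0$, and that $\lambda=g'(q_0)$ can be computed to $j$ bits in time $\operatorname{poly}(j)$. Then $\mathrm E(h)$ is NP-hard. Under SETH it cannot be solved in time $b^{1-\epsilon}\operatorname{poly}(L)$ for any $\epsilon>0$.*

The assumptions hold for every semialgebraic $h$ that is not subquadratic, because $g'$ is continuous and piecewise analytic. They also hold for $h_{\exp}$ with rational $\gamma\ge0$, because $th_{\exp}''(t)>h_{\exp}'(t)$ for $t>\max\{\gamma,1\}$.

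*Proof.* Since $g'$ is non-negative and strictly increasing near $q_0$, we have $\lambda>0$. Take a Subset Sum instance with $1\le w_1,\dots,w_\nu\le T\le\sum_iw_i$ and $\nu$ sufficiently large. Put $n=2\nu$ and

$$u=(\nu w_1,\dots,\nu w_\nu,0,\dots,0),\qquad c=u+\tfrac12\mathbf 1,\qquad q^*=\|u\|^2+2\nu T+\nu.$$

For $x\in\{0,1\}^n$,

$$\|u+x\|^2-q^*=2\nu\Big(\sum_{i\le\nu}w_ix_i-T\Big)+(\mathbf 1^\top x-\nu).\tag{5}$$

This vanishes only if both brackets vanish. The last $\nu$ entries of $x$ can always be chosen to make the second bracket zero. Hence (5) vanishes for some $x$ exactly when the instance is solvable.

Let $\sigma^2=q_0/q^*$, $r=2\lambda\sigma^2c$ and $b=\mathbf 1^\top u+n\le\nu^2T+2\nu$. Define

$$G(q)=g(q)-g(q_0)-\lambda(q-q_0).\tag{6}$$

Up to an additive constant, the convex function $-f/(\lambda\sigma^2)$ equals

$$F(y)=\|y-c\|^2+G(\sigma^2\|y\|^2)/(\lambda\sigma^2).$$

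Expression (5) is negative at $x=0$ and positive at $x=\mathbf 1$. So some $y^0\in u+[0,1]^n$ has $\|y^0\|^2=q^*$, and then $F(y^0)\le n/4$.

Consider the ball $\|y-y^0\|\le2\sqrt n$. Since $q^*\ge\nu^3$, we have $\sigma^2\|y\|^2=q_0(1+O(1/\nu))$ on this ball. For large $\nu$ and $\kappa=g''(q_0)/(4\lambda)$, it follows that on the ball

$$F(y)\ge\|y-c\|^2+\kappa\sigma^2(\|y\|^2-q^*)^2.$$

On its boundary we get $F\ge9n/4>F(y^0)$. By convexity, $F\ge9n/4$ also holds outside the ball.

For integer $y$, the term $\|y-c\|^2$ equals $n/4$ on the feasible set of points $u+\{0,1\}^n$, and is at least $n/4+2$ elsewhere. Thus $F(y)=n/4$ if $y=u+x$ for a zero $x$ of (5), and $F(y)\ge n/4+\min\{2,\kappa\sigma^2\}$ for all other integer $y$. An optimal solution therefore decides the Subset Sum instance.

A running time of $b^{1-\epsilon}\operatorname{poly}(L)$ would become $T^{1-\epsilon}\operatorname{poly}(\nu,\log T)$. This is $O(T^{1-\epsilon/2}2^{\delta\nu})$ for every $\delta>0$, which is impossible under SETH by [1]. ∎

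## 3 Algorithms matching the lower bounds

### 3.1 Localization by the continuous relaxation

The flatness order also controls the distance between continuous and integer optima.

**Lemma 4.** *Consider $\mathrm E(h)$. Put $D=\lceil Cnb^\beta\rceil$ if $h$ is subquadratic, and $D=\lceil Cn\rceil$ if $h(t)=\Omega t^p$ with $p>2$, where $C$ is a sufficiently large constant depending on $h$. In polynomial time one can compute a feasible $\hat y$ such that some optimal solution $y^\star$ satisfies $\|y^\star\|_\infty\le D$ or $\|y^\star-\hat y\|_\infty\le D$.*

### 3.2 Enumeration within a box

For subquadratic $h$ we search the two boxes by the parametric technique of [9, 14]. Equal variances make the number of parameter values linear in $D$.

**Proposition 3.** *$\mathrm E(h)$ can be solved in time $b^\beta\operatorname{poly}(L)$ if $h$ is subquadratic, and in time $b\operatorname{poly}(L)$ if $h(t)=\Omega t^p$ with $p>2$.*

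*Proof.* We process both boxes of Lemma 4 and return the best point found, counting the origin as a candidate. Let $Z$ be the set of feasible points in a box that contains an optimal solution $y^\star\ne0$.

Let $h$ be subquadratic, and put $\lambda=\sigma^2g'(\sigma^2\|y^\star\|^2)>0$. Concavity of $g$ gives

$$f(y)-f(y^\star)\ge(r^\top y-\lambda\|y\|^2)-(r^\top y^\star-\lambda\|y^\star\|^2).$$

Hence, for $s=1/\lambda$, every solution of

$$\max\{s\,r^\top y-\|y\|^2:y\in Z\}\tag{7}$$

is optimal for $\mathrm E(h)$.

Problem (7) is a separable concave resource allocation problem. It is solvable in polynomial time for rational $s$ [10]. A point solves it exactly when no feasible addition, removal or exchange of one unit improves it [11]. The gains of these moves are

$$sr_i-(2y_i+1),\qquad (2y_i-1)-sr_i,\qquad s(r_i-r_j)-2(y_i-y_j+1).$$

On the box, each $y_i$ and each difference $y_i-y_j$ takes $O(D)$ values. So only $O(n^2D)$ affine functions of $s$ occur. The positive zeros of the non-constant ones cut $(0,\infty)$ into open intervals, and the solution set of (7) is constant on each interval. It suffices to solve (7) at every such zero and at one point of every interval. This takes time $D\operatorname{poly}(L)$.

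For $h(t)=\Omega t^p$ with $p>2$, we use dynamic programming over the coordinates. For each pair $(\sum_{j\le i}y_j,\sum_{j\le i}y_j^2)$ we store the largest value of $\sum_{j\le i}r_jy_j$. On $Z$ there are $O(nD)\cdot O(nDb)$ pairs for each $i$, and $D=O(n)$. ∎

Propositions 1–3 give the classification for equal variances.

**Theorem 1.** *Let $h$ be convex, differentiable, non-decreasing, non-constant and semialgebraic.*

*(i) If $h$ is subquadratic with flatness order $m$, then $\mathrm E(h)$ can be solved in time $b^\beta\operatorname{poly}(L)$, where $\beta=m/(m+2)$. If $m>0$, it is NP-hard, and under SETH the exponent $\beta$ cannot be lowered.*

*(ii) If $h$ is not subquadratic, then $\mathrm E(h)$ is NP-hard, and under SETH no exponent below $1$ is possible. The exponent $1$ is attained for $h(t)=\Omega t^p$ with $p>2$.*

### 3.3 Comparison of risk-weighting functions

For $h(t)=\Omega t^p$ with $1\le p\le2$, we have $\omega(\eta)=1-(1-\eta)^{p-1}$. Thus $m=\infty$ for $p=1$, and $m=0$ otherwise.

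To obtain intermediate exponents, take a rational $m>0$ and define $h_m$ by $h_m(0)=0$ and

$$h_m'(t)=\begin{cases}1-(1-t)^{m+1},&t\le1,\\ t,&t\ge1.\end{cases}$$

This function is semialgebraic and subquadratic. Taking $t=1$ shows $\omega(\eta)\le\eta^{m+1}$. We have $\rho(t)\ge(1-t)^m$ for $t<1$ and $\rho(t)=1$ for $t>1$, so (3) gives a lower bound of the same order. Hence $h_m$ has flatness order $m$.

For example, $h_1$ equals $t^2-t^3/3$ on $[0,1]$ and $t^2/2+1/6$ afterwards. Its best exponent under SETH is $1/3$. The table collects these cases, with all parameters rational.

| $h$ | $\mathrm E(h)$ | Best exponent of $b$ under SETH |
|---|---|---|
| $\Omega t$ | NP-hard | $1$ |
| $\Omega t^p$, $1<p\le2$ | polynomial | $0$ |
| $\Omega t^p$, $p>2$ | NP-hard | $1$ |
| $h_{\exp}$ | NP-hard | at least $1$ |
| $h_m$ | NP-hard | $m/(m+2)$ |

## 4 Assets with unequal variances

Among the tractable functions of Theorem 1, only the quadratic ones remain tractable when the variances may differ, unless P = NP. The reason is that assets on very different scales can split one minimum into exponentially many tied minima. Recall that Partition asks whether $\pm w_1\pm\dots\pm w_\nu=0$ for some choice of signs.

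**Lemma 5.** *Given positive integers $w_1,\dots,w_\nu$ and $A$, one can compute in polynomial time positive integers $P_1,\dots,P_{\nu+1}$ and $F^*$ with the following property. The minimum over $s\in\mathbb R$ of*

$$F(s)=As^2+\sum_{j=1}^\nu\operatorname{dist}\big(s,P_j(\mathbb Z+\tfrac12)\big)^2+\operatorname{dist}(s,P_{\nu+1}\mathbb Z)^2$$

*equals $F^*$ if the Partition instance is solvable, and is at least $F^*+\frac12$ otherwise.*

**Theorem 2.** *Let $h$ be as in Theorem 1. Then $\mathrm U(h)$ is solvable in polynomial time if $h(t)=h(0)+\Omega t^2$ for some $\Omega$, and is NP-hard otherwise.*

*Proof.* The quadratic case follows from [10]. By Theorem 1, it remains to treat the case where $g$ is concave but not affine and $m=0$. Choose a rational $q_0>0$ at which $g$ is analytic and $g''(q_0)<0$. Put $\lambda=g'(q_0)>0$. By Lemma 1(d),

$$\rho_0:=\rho(\sqrt{q_0})=1+2q_0g''(q_0)/\lambda\in(0,1).$$

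*A quadratic model.* Given a Partition instance, put $n=\nu+2$. Choose an integer $A=O(n)$ with $W:=A(1-\rho_0)/\rho_0\ge n$, and apply Lemma 5. Define

- $P_n=1/\lceil W\rceil$;
- weights $\alpha_i=1$ for $i<n$ and $\alpha_n=W-n+1\ge1$, which sum to $W$;
- offsets $o_i=\frac12$ for $i\le\nu$ and $o_i=0$ otherwise.

For $\xi\in\mathbb R^n$, let

$$\Phi(\xi)=\min_{s\in\mathbb R}\Big(As^2+\sum_i\alpha_i(\xi_i-s)^2\Big)=\sum_i\alpha_i\xi_i^2-\frac{1-\rho_0}W\Big(\sum_i\alpha_i\xi_i\Big)^2.$$

Consider the grid $\Xi=\prod_iP_i(\mathbb Z+o_i)$. Minimizing first over $\xi$ gives

$$\min_\Xi\Phi=\min_s\big(F(s)+\alpha_n\operatorname{dist}(s,P_n\mathbb Z)^2\big),$$

where the last term lies in $[0,\frac18]$. So $\min_\Xi\Phi\le F^*+\frac18$ for a solvable instance, and $\min_\Xi\Phi\ge F^*+\frac12$ otherwise. The Cauchy–Schwarz inequality gives $\Phi(\xi)\ge\rho_0\|\xi\|^2$. Fix an integer $R$ of polynomial length with $\rho_0R^2\ge F^*+1$.

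*Realization of the model.* For a large integer $S$, choose $c_i\in\mathbb Z+o_i$ with $|P_ic_i-S|\le P_i$. Put

$$M=\sigma^2\operatorname{diag}(\alpha_iP_i^2),\qquad r=2\lambda Mc,$$

where $\sigma$ is determined by $c^\top Mc=q_0$. The substitution $\xi_i=P_i(y_i-c_i)$ maps $\mathbb Z^n$ onto $\Xi$. With $G$ as in (6), the function

$$\tilde\Phi(\xi):=\frac{f(c)-f(y)}{\lambda\sigma^2}=\sum_i\alpha_i\xi_i^2+\frac{G(y^\top My)}{\lambda\sigma^2}$$

is convex and vanishes at $0$.

In the following estimates, $O(\cdot)$ hides factors that are independent of $S$ and at most $2^{\mathrm{poly}}$ in the size of the Partition instance. For $\|\xi\|\le R$,

$$\sigma^2=\frac{q_0}{WS^2}\big(1+O(1/S)\big),\qquad y^\top My-q_0=\sigma^2\Big(2S\sum_i\alpha_i\xi_i+O(1)\Big).$$

Inserting this into $G(q)=\frac12g''(q_0)(q-q_0)^2+O(|q-q_0|^3)$ yields

$$\frac{G(y^\top My)}{\lambda\sigma^2}=\frac{2q_0g''(q_0)}{\lambda W}\Big(\sum_i\alpha_i\xi_i\Big)^2+O(1/S).$$

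Hence $\tilde\Phi=\Phi+O(1/S)$ on this ball. We can thus choose $S$, and then $b$, of polynomial length such that $|\tilde\Phi-\Phi|\le\frac18$, $y\ge0$ and $\mathbf 1^\top y\le b$ hold throughout the ball.

On the boundary of the ball, $\tilde\Phi\ge F^*+\frac78$, and by convexity the same holds outside. For a solvable instance, the minimizer of $\Phi$ on $\Xi$ lies in the ball, so the minimum of $\tilde\Phi$ over feasible portfolios is at most $F^*+\frac14$. For an unsolvable instance, it is at least $F^*+\frac38$. ∎

## 5 Conclusions

The free choice of the risk-weighting function in (1) is a source of hardness in its own right. With unit prices and uncorrelated assets, every semialgebraic choice other than the variance, up to scaling and an additive constant, gives an NP-hard problem. For the linear and exponential functions of [6], SETH rules out every exponent of $b$ below $1$, even with equal variances.

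These are worst-case statements, and the hard instances have budgets that are very large compared with the number of assets. We have not determined the best exponent for $\mathrm U(h)$. For $\mathrm E(h)$ with $h$ not subquadratic, we have matched the lower bound only for powers.

## 6 Appendix

**Proof of Lemma 2.** We may assume that $\nu$ is large, that there is at least one clause, and that the clauses are distinct and non-empty. Split the variables into $\lceil\nu/w\rceil$ blocks of size at most $w=\lceil2\log_2\nu\rceil$. By the prime number theorem, we can assign distinct primes from $(2^w,2^{w+1})$ to the blocks. Their product $N$ satisfies

$$N\le2^{(w+1)(\nu/w+1)}=2^{\nu+o(\nu)}.$$

An integer $z$ encodes the assignment that gives the block with prime $p$ the lowest binary digits of $z\bmod p$. By the Chinese remainder theorem, every assignment is encoded.

Fix a clause, and let $Q\le2^{k(w+1)}=\operatorname{poly}(\nu)$ be the product of the primes of the blocks it meets. Let $\chi:\mathbb Z/Q\mathbb Z\to\{0,1\}$ indicate the residues that violate the clause. Define

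$$\psi(z)=\langle z/Q+\tfrac12\rangle^2,$$

so that $\psi(z)=(z/Q-\frac12)^2$ for $0\le z\le Q$. Its second difference $\Delta\psi(z)=\psi(z+1)-2\psi(z)+\psi(z-1)$ equals $2/Q^2-2/Q$ for $z\equiv0\pmod Q$, and $2/Q^2$ otherwise.

The numbers $n_j=2-\Delta\chi(j)$, for $j\in\mathbb Z/Q\mathbb Z$, are non-negative integers with sum $2Q$. Summation by parts gives

$$
\sum_jn_j\psi(z-j)=2\sum_j\psi(j)-\sum_j\chi(j)\,\Delta\psi(z-j)=c_\chi+\frac2Q\chi(z),
$$

where $c_\chi$ does not depend on $z$. Evaluating at a $z$ that satisfies the clause shows $0\le c_\chi\le2Q/4$.

The left-hand side is a sum of $2Q$ terms of the form $\langle z/Q+\theta\rangle^2$ with $\theta\in[0,1)$. Let $\Psi$ be the sum of these terms over all clauses, let $\ell$ be their number, and let $\Psi_0$ be the sum of the constants $c_\chi$. Each satisfied clause contributes $0$ to $\Psi(z)-\Psi_0$, and each violated clause contributes $2/Q\ge4/\ell$. ∎

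**Proof of Lemma 3.** We use that $\tau\le\ell$, that $S\mathbf 1^\top v\ge6n$, and that $\langle\cdot\rangle^2$ is $1$-Lipschitz. Write $y=xSv+e$ with $x\in\mathbb R$ and $e\perp v$. Then

$$(\bar r^\top y)^2-\|y\|^2=\tau x^2-\|e\|^2.\tag{8}$$

(a) Let $y\ne0$ be feasible with $\phi(y)\ge0$. Then $x>0$, and (8) gives $\|e\|^2\le\tau x^2$. The budget constraint yields

$$\tfrac54S\mathbf 1^\top v\ge\mathbf 1^\top y\ge x\big(S\mathbf 1^\top v-\sqrt{n\tau}\big)\ge\tfrac56xS\mathbf 1^\top v,$$

so $x\le\frac32$. Since $y$ is integer,

$$K\langle x\rangle^2+K\langle xS\rangle^2+\sum_{i=1}^\ell\langle xS/Q_i+x\theta_i\rangle^2\le\|e\|^2\le\tau x^2.\tag{9}$$

As $K>\tau$, this excludes $x\le\frac12$. Hence $\langle x\rangle=|x-1|$. By (9), both $|x-1|$ and $\langle xS\rangle$ are at most

$$\zeta=\tfrac32\sqrt{\ell/K}=\frac3{8\ell^2}.$$

Let $z$ be the integer nearest to $xS$. Then $xS/Q_i+x\theta_i$ differs from $z/Q_i+\theta_i$ by at most $2\zeta$. Using (9) again,

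$$\Psi(z)\le\tau(1+\zeta)^2+2\zeta\ell\le\tau+5\zeta\ell<\Psi_0+\frac4\ell.$$

By Lemma 2, the formula is satisfiable.

(b) Since $\Psi$ has period $N$, there is $z\in\{S-N,\dots,S-1\}$ with $\Psi(z)=\Psi_0$. Let $y$ be obtained by rounding each entry of $zv$ to a nearest integer. Then $y\ge0$ and

$$\mathbf 1^\top y\le S\mathbf 1^\top v+n/2\le\tfrac54S\mathbf 1^\top v,$$

so $y$ is feasible. From $0<1-z/S\le1/(2J)$ we get

$$\|e\|^2\le\|y-zv\|^2\le\Psi_0+\frac\ell{2J}+\frac K{4J^2}\le\Psi_0+\frac1{2n}\le\|v\|^2.$$

Thus both $\|y\|/\|v\|$ and $xS$ lie in $[z-1,z+1]\subseteq[(1-1/J)S,S]$. This proves the bounds on $\|y\|$. It also gives

$$\tau x^2-\|e\|^2\ge\frac2\ell-\frac{2\ell}J-\frac1{2n}\ge\frac1\ell.$$

Dividing (8) by $\bar r^\top y+\|y\|\le3B$ yields $\phi(y)\ge1/(3\ell B)$. ∎

**Proof of Lemma 4.** If $m=\infty$, then $D\ge b$ and there is nothing to prove. Otherwise let $x^\star$ maximize $f$ on $\mathcal F=\{x\ge0:\mathbf 1^\top x\le b\}$. We may assume $x^\star\ne0$, since otherwise the origin is optimal. Put

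$$H(u)=h(\sigma u),\qquad R=\|x^\star\|\le b,\qquad\Lambda=H'(R)/R,$$

and $E(u)=H(u)-H(R)-H'(R)(u-R)$. For any $y$, with $u=\|y\|$, expansion gives

$$
\mathcal B(y):=f(x^\star)+\nabla f(x^\star)^\top(y-x^\star)-f(y)=E(u)+\frac\Lambda2\big(\|y-x^\star\|^2-(u-R)^2\big).\tag{10}
$$

Both summands on the right are non-negative. By optimality of $x^\star$, we have $\mathcal B(y)\le f(x^\star)-f(y)$ on $\mathcal F$.

The polytope $\{y\in\mathcal F:\lfloor x^\star\rfloor\le y\le\lceil x^\star\rceil\}$ is integral. Hence $x^\star$ is the mean of a random integer point $Y$ in it, and $\operatorname{Var}Y_i\le\min\{1,x_i^\star\}$. Consequently, for an optimal integer solution $y^\star$,

$$f(x^\star)-f(y^\star)\le\mathbb E\,\mathcal B(Y),\qquad\mathbb E\|Y-x^\star\|^2\le n\min\{1,R\}.\tag{11}$$

*Subquadratic $h$.* Since $H'(u)/u$ is non-increasing, $E(u)\le\frac\Lambda2(u-R)^2$. By (10) and (11),

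$$f(x^\star)-f(y^\star)\le\Gamma:=\tfrac12\Lambda n\min\{1,R\}.$$

Take any $y\in\mathcal F$ with $f(x^\star)-f(y)\le\Gamma$, and put $\delta=|u-R|$. Then (10) gives $\|y-x^\star\|^2\le\delta^2+n$. Together with convexity and Lemma 1(b), it also gives

$$\Gamma\ge E(u)\ge\frac\delta2\,\Big|H'\Big(\frac{u+R}2\Big)-H'(R)\Big|\ge\frac\delta2\,c\,\Lambda R\Big(\frac\delta{2R+\delta}\Big)^{m+1}.$$

If $\delta\ge R$, this implies $\delta\le3^{m+1}n/c$. If $\delta\le R$, it implies $\delta^{m+2}\le3^{m+1}nR^m/c$. In both cases

$$\|y-x^\star\|=O(nb^\beta).\tag{12}$$

In particular, (12) holds for $y^\star$. If $R<1$, it follows that $y^\star$ lies in the box around the origin.

If $R\ge1$, then $\Gamma\ge H'(b)/(2b)$, which is at least $2^{-\operatorname{poly}(L)}$ by Lemma 1(a). The ellipsoid method [8] finds $x\in\mathcal F$ with $f(x^\star)-f(x)\le H'(b)/(2b)$ in polynomial time, without knowledge of $R$. Then (12) holds for $x$ as well, and we take $\hat y=\lfloor x\rfloor$.

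*The case $h(t)=\Omega t^p$ with $p>2$.* Now $H'(u)/u$ is increasing, so $E(u)\ge\frac\Lambda2(u-R)^2$. By (10),

$$f(x^\star)-f(y)\ge\tfrac\Lambda2\|y-x^\star\|^2\qquad(y\in\mathcal F).\tag{13}$$

Suppose $R\ge\sqrt n$. Then $\|Y\|\le2R$, and $H''\le(p-1)2^{p-2}\Lambda$ on $[0,2R]$. So (10) and (11) give $f(x^\star)-f(y^\star)=O(\Lambda n)$. The ellipsoid method finds $x\in\mathcal F$ with $f(x^\star)-f(x)\le H'(1)\le\Lambda$. By (13), both $y^\star$ and $\hat y=\lfloor x\rfloor$ are within distance $O(\sqrt n)$ of $x^\star$.

Finally, suppose $R<\sqrt n$. We may assume $b>n$, since otherwise $D\ge b$. Then the budget constraint is inactive at $x^\star$, so $\nabla f(x^\star)^\top x^\star=0$. Therefore

$$f(x^\star)-f(y^\star)\le f(x^\star)-f(0)=E(0)\le\Lambda R^2\le\Lambda n,$$

and (13) gives $\|y^\star\|=O(\sqrt n)$. ∎
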